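\documentclass[12pt]{article}
\usepackage{amssymb,amsfonts,amsmath}

\title{On rates of uniformly consistent tests\\ without likelihood ratio assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newcommand{\E}{\mathbf{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\maketitle

AMS subject classification: 62G10, 62C20, 41A46, 46B09.

Keywords: uniform consistency, goodness of fit tests, rate of distinguishability, metric entropy, change of measure.

\begin{abstract}
Rates of distinguishability are studied for a convex set of probability measures on an arbitrary sample space. The hypothesis is any point of the set. The alternatives are obtained by removing a ball in the Hellinger or in the $\mathbb{L}_1$ distance. Nothing is assumed about likelihood ratios. We show that, if the metric entropy of the set is $O(\delta^{-a})$ with $a<2$, then radii of order $n^{-1/2+a/8}(\log n)^{a/4}$ suffice. This is polynomially smaller than the rate $n^{-1/(2+a)}$ of the Le Cam--Birg\'e theory. The exponent is the best possible, and neither convexity nor the restriction $a<2$ can be dropped. The result extends to Poisson processes and, for the $\mathbb{L}_1$ distance, to two samples. The proof rests on a change of measure theorem: a convex set with $\mathbb{L}_1$ entropy exponent $a<2$ is relatively compact in $\mathbb{L}_2(\lambda)$, with the same exponent, for some probability measure $\lambda$.
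\end{abstract}

\section{Introduction}

Metric entropy bounds the rate of estimation in every model with i.i.d.\ observations. Let a set $U$ of probability measures have entropy $H(\delta)$ in the Hellinger or in the $\mathbb{L}_1$ distance. Then an element of $U$ can be estimated with accuracy of order $\rho$ as soon as
\begin{equation}\label{lc}
n\rho^2\ge 1+H(\rho)
\end{equation}
(Le Cam \cite{le73}, Birg\'e \cite{bir}, Yatracos \cite{ya}). This requires no smoothness, no bounds on densities and no structure of the sample space. We show that, for convex $U$, hypothesis testing obeys a better bound which is also free of such conditions. Up to a logarithmic factor, (\ref{lc}) may be replaced with
\begin{equation}\label{new}
n\rho^2\ge \sqrt{1+H(n^{-1/2})},
\end{equation}
provided that below the scale $n^{-1/2}$ the entropy grows no faster than $\delta^{-a}$ for some $a<2$.

The existence of uniformly consistent tests is well understood. General criteria were given by Le Cam and Schwartz \cite{les} and, recently, by Larsson, Ruf and Ramdas \cite{lrr}. Our starting point is the paper of Ermakov \cite{er}. There the alternatives form a bounded convex set in $\mathbb{L}_p$, $p\ge2$, with a small ball removed, and relative compactness is put forward as the criterion for testing with radii tending to zero. That paper also points to entropy as a tool for comparing rates of distinguishability. It does not say how the rates depend on the degree of compactness.

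Rates which improve on (\ref{lc}) have been found for sets of special form. In Gaussian noise these include ellipsoids and Besov bodies (Ingster and Suslina \cite{is}, Lepski and Spokoiny \cite{ls}, Baraud \cite{ba}, Wei and Wainwright \cite{ww}) and quadratically convex orthosymmetric sets (Li and Neykov \cite{ln}). Abdalla, Paouris and Vershynin \cite{apv} treat sets of Gaussian shifts which satisfy a regularity condition in some basis. For i.i.d.\ observations, multinomial distributions and H\"older densities are the main examples \cite{pa,vv,dkw,bw}. Gerber and Polyanskiy \cite{gp} noticed a common relation between testing and estimation in several such models. Jia and Polyanskiy \cite{jp} stated the goal of describing testing in terms of entropy, and proved a lower bound for orthosymmetric convex sets in Gaussian noise. For a general convex set of probability measures we know of no earlier entropy bound better than (\ref{lc}).

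The aim of this paper is to prove (\ref{new}) and to show that the resulting exponent cannot be improved. A logarithmic gap between the upper and the lower bound remains.

The main difficulty is that $U$ carries no Hilbert structure. An alternative may have large likelihood ratio on a set of small probability, and the contribution of this set may cancel the mean of a quadratic statistic. We construct a Hilbert structure from the entropy alone (Theorem \ref{th5} and Proposition \ref{pr1}). The construction borrows three ideas from Banach space theory: change of density (Maurey \cite{ma}, Lewis \cite{lew}), maximization of a determinant (Lewis \cite{lew}, Figiel and Tomczak-Jaegermann \cite{ft}), and Pisier's method of extracting the linear part of a function of a Gaussian vector \cite{pi}. For a fixed Hilbert norm, related bounds on Gaussian widths are due to Milman and Pisier \cite{mp}. Here the norm and the decomposition of the set have to be chosen together. The test combines a quadratic statistic with a maximum of linear ones, as is customary for Besov bodies \cite{is}.

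\section{Rates of distinguishability}

\subsection{Hypothesis testing on a distribution}

Let $X_1,\ldots,X_n$ be i.i.d.\ with distribution $P$ on a measurable space $(S,\mathfrak{B})$. The letter $d$ stands for either of the distances
\begin{equation*}
d_1(P,Q)=\int|dP-dQ|,\qquad d_H(P,Q)=\Bigl(\int\bigl(\sqrt{dP}-\sqrt{dQ}\bigr)^2\Bigr)^{1/2}.
\end{equation*}
For a set $F$, denote by $H(\delta,F,d)$ the logarithm of the least number of closed balls of radius $\delta$, with centers in $F$, which cover $F$.

Fix a set $U$ of probability measures and a point $P_0\in U$. We test
\begin{equation*}
\mathbb{H}_0:\ P=P_0
\end{equation*}
versus
\begin{equation*}
\mathbb{H}_n:\ P\in V(\rho)=\{P\in U:\ d(P,P_0)\ge\rho\}.
\end{equation*}
Let $\alpha(K_n)$ and $\beta(K_n,P)$ be the type I and type II error probabilities of a test $K_n$. Put
\begin{equation*}
\Psi_n(\rho)=\inf_{K_n}\Bigl(\alpha(K_n)+\sup_{P\in V(\rho)}\beta(K_n,P)\Bigr),
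\end{equation*}
where the supremum over the empty set is zero. Put also $U_\rho=\{P\in U: d(P,P_0)\le\rho\}$.

\begin{thm}\label{th1}
For $0<a<2$ and $0<\gamma<1$ there is $C_*=C_*(a,\gamma)$ with the following property. Let $U$ be convex, and let $\rho>0$, $\eps>0$, $D\ge3$ satisfy
\begin{equation}\label{ent}
H(\delta,U_\rho,d)\le D\,(\eps/\delta)^a,\qquad 0<\delta\le\eps.
\end{equation}
Then $\Psi_n(\rho)\le\gamma$ whenever
\begin{equation}\label{cond}
n\rho^2\ge C_*\sqrt D\,\bigl(1+\eps\sqrt n\,\log(D+\rho/\eps)\bigr).
\end{equation}
\end{thm}

For $\eps=n^{-1/2}$ the number $D$ plays the role of the entropy at the scale $n^{-1/2}$. In this case (\ref{cond}) follows from $n\rho^2\ge C\sqrt D\log D$, which is the precise form of (\ref{new}). The point $P_0$ may lie on the boundary of $U$, and the alternatives need not be absolutely continuous with respect to it.

Consider now the sets for which
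\begin{equation}\label{pol}
H(\delta,U,d)\le A\delta^{-a},\qquad 0<\delta\le1.
\end{equation}
The choice $\eps=1/(\sqrt n\log n)$, $D=(A+3)\eps^{-a}$ gives the following.

\begin{corollary}\label{co1}
Let $U$ be convex and satisfy (\ref{pol}) with $0<a<2$. There is $C=C(a,A,\gamma)$ such that, for all $P_0\in U$ and $n\ge3$, we have $\Psi_n(\rho_n)\le\gamma$ with
\begin{equation}\label{rate}
\rho_n=C\,n^{-1/2+a/8}(\log n)^{a/4}.
\end{equation}
\end{corollary}

Under (\ref{pol}), the bound (\ref{lc}) gives radii of order $n^{-1/(2+a)}$. The inequality $1/2-a/8>1/(2+a)$ holds exactly for $0<a<2$.

\begin{thm}\label{th2}
Let $P_0$ be Lebesgue measure on $[0,1]$, and let $d$ be $d_1$ or $d_H$.

{\sl i.} For $0<a<2$ there is a convex set $U\ni P_0$ satisfying (\ref{pol}) such that, for every $\gamma>0$, we have $\Psi_n(c\,n^{-1/2+a/8})\ge1-\gamma$ for some $c>0$ and all $n$.

{\sl ii.} For every $a>0$ there are $c>0$ and a set $U\ni P_0$ satisfying (\ref{pol}) such that $\Psi_n(c\,n^{-1/(2+a)})\to1$. For $a\ge2$ this set can be chosen convex.
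\end{thm}

Thus the best exponent which (\ref{pol}) guarantees for convex sets equals
\begin{equation*}
\max\Bigl\{\frac12-\frac a8,\ \frac1{2+a}\Bigr\}
\end{equation*}
for all $a>0$ and both distances. Individual sets may admit faster rates. The example in part {\sl i} is a weighted $\ell_1$ body, for which this rate is known in Gaussian noise \cite{ls,ba,jp}. By Corollary \ref{co1}, no convex set of probability measures with the same entropy is harder, up to the logarithm.

Theorem \ref{th1} also applies in high finite dimension. Let $U$ be convex of affine dimension $k$, for instance the set of mixtures of $k+1$ arbitrary known distributions. Suppose $P-P'=t(P_1-P_2)$, with $t>0$ and all four measures in $U_\rho$. Then $P+tP_2=P'+tP_1$, and convexity of $d_H^2$ gives $d_H(P,P')\le4\rho\sqrt t$. Comparing volumes, we get $H(\delta,U_\rho,d_H)\le k\log(1+32\rho^2/\delta^2)$. Hence $n\rho^2\ge C\sqrt k\,\log^{3/2}(k+1)$ suffices. For multinomial distributions the exact order is $\sqrt k$ \cite{pa,dkw}.

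For the distances of $\mathbb{L}_p(P_0)$, $p>1$, entropy gives no rate at all, and this is the reason for working with $d_1$ and $d_H$. To see it, take on $[0,1]$ the functions $f_i=c_i(\mathbf{1}_{[0,t_i]}-t_i)$ with $c_i>0$, $t_i\le1/2$ and $\|f_i\|_p=2^{-i}$. The convex hull of the densities $1$ and $1+f_i$ has $\mathbb{L}_p$ entropy $O(\log^2(1/\delta))$. Given any $\rho_n\to0$, choose $n_i\to\infty$ with $\rho_{n_i}<2^{-i}$, and then $t_i$ so small that $n_i\|f_i\|_1\to0$. The density $1+f_i$ is an alternative at sample size $n_i$, and it is asymptotically indistinguishable from the hypothesis.

\subsection{Hypothesis testing on the mean measure of a Poisson process}

Suppose we observe $n$ independent Poisson processes on $(S,\mathfrak{B})$ with a finite mean measure $P$. The distance $d_H$, the sets $U_\rho$ and $V(\rho)$, and the risk $\Psi_n(\rho)$ are defined as before.

\begin{thm}\label{th3}
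In this model Theorem \ref{th1} holds with $d=d_H$ for every convex set $U$ of finite measures and every $P_0\in U$.
\end{thm}

\subsection{Hypothesis testing on the equality of two distributions}

Suppose we observe two independent samples of size $n$ from unknown distributions $P,Q\in U$. We test $P=Q$ versus $d_1(P,Q)\ge\rho_n$.

\begin{thm}\label{th4}
Let $U$ be convex and satisfy (\ref{pol}) with $d=d_1$ and $0<a<2$. Let $n\ge3$, and let $\rho_n$ be given by (\ref{rate}) with $C=C(a,A,\gamma)$ large enough. Then there is a test whose maximal type I and type II error probabilities have sum at most $\gamma$.
\end{thm}

The exponent is optimal by Theorem \ref{th2}, since a sample from $P_0$ can be simulated.

For $d_H$ and $a<1$ the corresponding statement is false. Let $S$ consist of blocks of $2^j$ points, $j\ge1$. Let $U$ consist of all measures which give the $j$-th block the mass $c\,2^{-2j/a}$, where $c$ is the normalizing constant. The square roots of these measures lie in a Besov body, and (\ref{pol}) holds for $d_H$. On $k$ points, the two-sample problem with $d_H^2\ge k^{-1/4}$ requires a number of observations of order $k$ (Diakonikolas and Kane \cite{dk}). Apply this to a block with $k$ of order $n^{a/(2+a)}$. It follows that radii of order $n^{-(8+a)/(16+8a)}$ are necessary, and for $a<1$ they exceed (\ref{rate}).

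\subsection{Change of the dominating measure}

The next theorem expresses the geometric fact behind the upper bounds. It places the sets considered above among the relatively compact convex subsets of $\mathbb{L}_2$, for a dominating measure which depends on the set.

\begin{thm}\label{th5}
Let $U$ be a convex set of probability measures satisfying (\ref{pol}) with $d=d_1$ and $0<a<2$. Then there is a probability measure $\lambda$, dominating $U$, such that
\begin{equation*}
\sup_{P\in U}\int\Bigl(\frac{dP}{d\lambda}\Bigr)^2d\lambda\le C,\qquad
H(\delta,U,\mathbb{L}_2(\lambda))\le C\delta^{-a}\log^4(2/\delta),\quad 0<\delta\le1,
\end{equation*}
where $C=C(a,A)$. For $a=2$ there is a convex set satisfying (\ref{pol}) whose densities are not bounded in $\mathbb{L}_2(\lambda)$ for any probability measure $\lambda$.
\end{thm}

\section{Proof of Theorem \ref{th1}}

Below $C$ denotes constants depending at most on $a$ and $\gamma$. We write $|\cdot|$ for the Euclidean norm and $Z$ for a standard Gaussian vector. For a bounded set $F\subset\mathbb{R}^m$, put $w(F)=\E\sup_{x\in F}\langle x,Z\rangle$. We use three classical facts.
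\begin{itemize}
\item Sudakov's inequality: a subset of $F$ with mutual distances at least $r$ has at most $\exp(Cw(F)^2/r^2)$ elements.
\item Gaussian concentration: if $h$ is $l$-Lipschitz, then $h(Z)\le\E h(Z)-t$ with probability at most $\exp(-t^2/(2l^2))$.
\item Anderson's inequality: a translation does not increase the centered Gaussian measure of a symmetric convex set.
\end{itemize}

For a finite measure $P_0$, a number $\tau>0$ and a finite signed measure $\Delta$, define
\begin{equation*}
G_\tau=\Bigl\{g:\ \int g^2dP_0\le1,\ \sup|g|\le\tau^{-1/2}\Bigr\},\qquad
\|\Delta\|_\tau=\sup_{g\in G_\tau}\int g\,d\Delta .
\end{equation*}
If $S=\{1,\ldots,m\}$, we identify signed measures with vectors of $\mathbb{R}^m$. For a strictly positive measure $\lambda$ we then put $\Lambda=\mathrm{diag}(\lambda_1,\ldots,\lambda_m)$ and $|\Delta|_\lambda=|\Lambda^{-1/2}\Delta|$. This is the norm of $d\Delta/d\lambda$ in $\mathbb{L}_2(\lambda)$. If $\lambda=P_0+\tau\xi$ with a probability measure $\xi$, then $\int g^2d\lambda\le2$ for $g\in G_\tau$. Therefore
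\begin{equation}\label{dom}
\|\Delta\|_\tau\le\sqrt2\,|\Delta|_\lambda .
\end{equation}

\subsection{Choice of the measure}

\begin{prop}\label{pr1}
Let $S=\{1,\ldots,m\}$. Let $W\subset\mathbb{R}^m$ be a compact symmetric convex set on which $\|\Delta\|_\tau\le R$. Suppose that $0<a<2$, $D\ge3$ and
\begin{equation}\label{entw}
H(\delta,W,\|\cdot\|_\tau)\le D(\eps/\delta)^a,\qquad0<\delta\le\eps.
\end{equation}
Put $L=\log(D+R/\eps)$. Then there are a measure $\lambda=P_0+\tau\xi$, with $\xi$ a strictly positive probability measure, and a symmetric matrix $M$, $0\preceq M\preceq I$, such that
\begin{gather}
\tr M\le CD,\qquad M_{xx}\le CD\lambda_x/\tau\quad(x\in S),\label{p1}\\
w\bigl((I-M)\Lambda^{-1/2}W\bigr)\le C\eps L\sqrt D,\label{p2}\\
|\Delta|_\lambda\le C\sqrt D\,(R+\eps L)\quad(\Delta\in W).\label{p3}
\end{gather}
The constants depend only on $a$.
\end{prop}

We work with the set of matrices
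\begin{equation*}
\mathcal{A}=\bigl\{\E\,X(Z)Z^\top:\ X:\mathbb{R}^m\to W\text{ is measurable}\bigr\}.
\end{equation*}
It is convex. It is compact, since the admissible functions $X$ form a weakly compact subset of $\mathbb{L}_2$. Replacing $X(z)$ with $X(Oz)$ shows that $\mathcal{A}O=\mathcal{A}$ for orthogonal $O$. By convexity,
\begin{equation}\label{ideal}
\mathcal{A}O\subset\mathcal{A}\quad\text{for every matrix $O$ of operator norm at most one.}
\end{equation}
For every $m\times m$ matrix $F$ we have
\begin{equation}\label{supp}
w(FW)=\max_{B\in\mathcal{A}}\tr(FB).
\end{equation}

The following lemma is a form of Pisier's argument \cite{pi}.

\begin{lemma}\label{le1}
Suppose $|\Delta|_\lambda\le R_1$ on $W$. For every $B\in\mathcal{A}$ and every integer $\kappa\ge1$ there is a measurable $Y:\mathbb{R}^m\to W$ such that
\begin{equation*}
\E\,|BZ-2\kappa Y(Z)|_\lambda\le\kappa2^{-\kappa}R_1 .
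\end{equation*}
\end{lemma}

\noindent{\sl Proof.} By Bernstein's inequality, $|p'(0)|\le2\kappa\max_{[-1/2,1/2]}|p|$ for polynomials $p$ of degree at most $\kappa$. By the Hahn--Banach and Riesz theorems, there is a signed measure $\sigma$ on $[-1/2,1/2]$, of total variation at most $2\kappa$, with $\int p\,d\sigma=p'(0)$ for these polynomials. For $j>\kappa$ we have $|\int t^jd\sigma|\le\kappa2^{-\kappa}$.

Let $B=\E X(Z)Z^\top$. Expand $X=\sum_{j\ge0}X^{(j)}$, where $X^{(j)}$ is the Hermite component of degree $j$. Then $X^{(1)}(z)=Bz$. The function
\begin{equation*}
X_t(z)=\E X(tz+\sqrt{1-t^2}\,Z)=\sum_{j\ge0}t^jX^{(j)}(z)
\end{equation*}
takes values in $W$. So does $Y=(2\kappa)^{-1}\int X_t\,d\sigma(t)$, because $W$ is symmetric and convex. We have
\begin{equation*}
2\kappa Y-X^{(1)}=\sum_{j>\kappa}\Bigl(\int t^jd\sigma\Bigr)X^{(j)}.
\end{equation*}
The terms are orthogonal, and $\sum_j\E|X^{(j)}(Z)|_\lambda^2\le R_1^2$. The lemma follows. $\square$

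\medskip
\noindent{\sl Proof of Proposition \ref{pr1}.} We may assume $W\ne\{0\}$. Put $s=\eps L/\sqrt D$.

{\sl Step 1. The matrix $M$ for a given measure.} Fix a strictly positive $\lambda$ and maximize $\det(sI+B)$ over $B\in\Lambda^{-1/2}\mathcal{A}$. By Weyl's inequality,
\begin{equation*}
|\det(sI+B)|\le\det\bigl(sI+(BB^\top)^{1/2}\bigr).
\end{equation*}
By the polar decomposition and (\ref{ideal}), the matrix $(BB^\top)^{1/2}$ also belongs to $\Lambda^{-1/2}\mathcal{A}$. So the maximum is attained at a positive semidefinite matrix $B=B(\lambda)$, and $B\neq0$. There is only one positive semidefinite maximizer, since $\log\det$ is strictly concave on positive definite matrices. If $\lambda^{(k)}\to\lambda$, every limit point of $B(\lambda^{(k)})$ is a positive semidefinite maximizer for $\lambda$. Hence $B(\lambda)$ is continuous.

Put $M=B(sI+B)^{-1}$ and $T=\tr M>0$. Then $I-M=s(sI+B)^{-1}$. For any $B'\in\Lambda^{-1/2}\mathcal{A}$, differentiation along the segment from $B$ to $B'$ gives $\tr\bigl((sI+B)^{-1}(B'-B)\bigr)\le0$. This means that $\tr((I-M)B')\le sT$. By (\ref{supp}),
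\begin{equation}\label{wid}
w\bigl((I-M)\Lambda^{-1/2}W\bigr)\le sT.
\end{equation}

{\sl Step 2. A fixed point.} For a probability vector $\zeta$, put $\lambda_x=P_0(\{x\})+\frac\tau2(\zeta_x+1/m)$, and let $M$ be the matrix of Step 1. The map $\zeta\mapsto(M_{xx}/T)_{x\in S}$ is a continuous map of the simplex into itself. By Brouwer's theorem it has a fixed point. From now on $\lambda$, $B$, $M$ and $T$ correspond to this point. Thus
\begin{equation}\label{lev}
M_{xx}\le2T\lambda_x/\tau,\qquad x\in S.
\end{equation}

For a unit vector $v$, the function $g=\Lambda^{-1/2}Mv$ satisfies $\int g^2dP_0\le1$ and $g_x^2\le(M^2)_{xx}/\lambda_x\le2T/\tau$. Therefore $|M\Lambda^{-1/2}\Delta|\le(1+\sqrt{2T})R$ on $W$. The Euclidean radius of a symmetric set $F$ is at most $2w(F)$. Together with (\ref{wid}), this gives
\begin{equation}\label{rad}
|\Delta|_\lambda\le R_1:=(1+\sqrt{2T})R+2sT,\qquad\Delta\in W.
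\end{equation}
In view of (\ref{wid})--(\ref{rad}), it remains to show that $u:=T/D\le C$. Put $\eta=(2-a)/16$. We may assume $u\ge200/\eta^2$.

{\sl Step 3. A Gaussian vector which is hard to cover.} Let $k(t)$ be the number of eigenvalues of $M$ which are at least $t$. We have $\int_0^1k(t)\,dt=T$ and $\int_0^1\eta t^{\eta-1}dt=1$. So we can fix $t\in(0,1]$ with
\begin{equation*}
k:=k(t)\ge\eta\,t^{\eta-1}T.
\end{equation*}
Let $\Pi$ be the orthogonal projection onto the span of the corresponding $k$ eigenvectors, and put $\Xi=\Lambda^{1/2}\Pi Z$.

Since $t\Pi\preceq M$, we have $tk\le T$ and, by (\ref{lev}), $t\Pi_{xx}\le2T\lambda_x/\tau$. It follows that the random function
\begin{equation*}
g_x=\operatorname{sign}(\Xi_x)\Bigl(\frac{t\,\Pi_{xx}}{2T\lambda_x}\Bigr)^{1/2}
\end{equation*}
belongs to $G_\tau$. The variance of $\Xi_x$ equals $\lambda_x\Pi_{xx}$. Therefore
\begin{equation*}
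\E\|\Xi\|_\tau\ge\E\sum_xg_x\Xi_x=k\Bigl(\frac t{\pi T}\Bigr)^{1/2}\ge q:=\frac\eta2\,t^{\eta-1/2}\sqrt T.
\end{equation*}
By (\ref{dom}), $\|\Xi\|_\tau$ is a $\sqrt2$-Lipschitz function of $Z$. Anderson's inequality and Gaussian concentration yield
\begin{equation}\label{small}
\mathbf{P}\bigl(\|\Xi-y\|_\tau\le q/2\bigr)\le e^{-q^2/16}\qquad\text{for all }y\in\mathbb{R}^m.
\end{equation}

{\sl Step 4. Comparison with the entropy of $W$.} The matrix $B=sM(I-M)^{-1}$ commutes with $\Pi$, and its eigenvalues on the range of $\Pi$ are at least $st$. Hence $st\Pi=BO$ for a matrix $O$ of norm at most one. By (\ref{ideal}), $st\Lambda^{1/2}\Pi\in\mathcal{A}$.

Let $\kappa$ be the least positive integer with $\sqrt2\,\kappa2^{-\kappa}R_1\le stq/8$. Since $L\ge1$, $D\le e^L$, $R/\eps\le e^L$ and $u\ge1$, we have
\begin{equation*}
\frac{R_1}{stq}\le\frac2{\eta t}\Bigl(\frac{3R}s+2\sqrt T\Bigr)\le\frac{10u}{\eta t}\,e^{2L}.
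\end{equation*}
Consequently
\begin{equation}\label{kap}
\kappa\le CL\,(1+\log(u/t)).
\end{equation}
Apply Lemma \ref{le1} to the matrix $st\Lambda^{1/2}\Pi$. By (\ref{dom}) and Markov's inequality, $\|st\,\Xi-2\kappa Y(Z)\|_\tau\le stq/4$ with probability at least $1/2$.

Cover $W$ by balls of radius $\delta=stq/(8\kappa)$ with centers $y_j$. On the above event, $\Xi$ lies within distance $q/2$ of one of the points $2\kappa y_j/(st)$. Note that $q^2\ge\eta^2uD/4\ge50D$. So (\ref{small}) gives
\begin{equation*}
H(\delta,W,\|\cdot\|_\tau)\ge q^2/16-\log2\ge q^2/32>D.
\end{equation*}
By (\ref{entw}), this forces $\delta<\eps$ and $q^2/32\le D(\eps/\delta)^a$. Substituting the values of $q$, $\delta$ and $s$, we get
\begin{equation*}
\frac{\eta^2}{128}\,u\,t^{2\eta-1}\le\Bigl(\frac{16\,\kappa}{\eta L\,t^{1/2+\eta}\sqrt u}\Bigr)^a .
\end{equation*}
Move all powers of $u$ and $t$ to the left. The exponent of $u$ is $1+a/2\ge4\eta$. The exponent of $1/t$ is $1-a/2-(2+a)\eta\ge4\eta$. By (\ref{kap}),
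\begin{equation*}
(u/t)^{4\eta}\le C\,(1+\log(u/t))^a .
\end{equation*}
Hence $u\le u/t\le C$. $\square$

\subsection{A quadratic statistic}

Under an alternative we have no useful upper bound on the variance of a quadratic statistic. The next lemma shows that a two-sided test needs none.

\begin{lemma}\label{le2}
Let $\psi$ be a measurable vector function with $|\psi|^2\le\ell$. Let $\bar\psi$ and $\bar\psi'$ be its averages over two independent samples of size $N$ from $P$. Put
\begin{equation*}
v=\int\psi\,dP,\qquad\Sigma=\int\psi\psi^\top dP,\qquad\Theta=\langle\bar\psi,\bar\psi'\rangle.
\end{equation*}
If $v=0$, then $\E\Theta^2=N^{-2}\tr\Sigma^2$. If $v\ne0$ and $\ell\le N^2|v|^2$, then $|\Theta|\ge|v|^2/2$ with probability at least $p_0$, where $p_0>0$ is an absolute constant.
\end{lemma}

\noindent{\sl Proof.} Put $\Gamma=\E\bar\psi\bar\psi^\top=(1-1/N)vv^\top+\Sigma/N$. Then $\sigma^2:=\E\Theta^2=\tr\Gamma^2$, which gives the first claim.

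For the second claim, note that $\sigma\ge\E\Theta=|v|^2\ge\ell/N^2$, that $\Sigma\preceq N\Gamma$, and that the operator norm of $\Gamma$ is at most $\sigma$. Hence
\begin{gather}
N^{-3}\int(\psi^\top\Gamma\psi)^2dP\le N^{-3}\sigma\ell\,\tr(\Gamma\Sigma)\le\sigma^4,\label{m1}\\
N^{-6}\iint\langle\psi(x),\psi(x')\rangle^4dP(x)\,dP(x')\le N^{-6}\ell^2\tr\Sigma^2\le\sigma^4.\label{m2}
\end{gather}
Fix a vector $y$ and write $\langle\bar\psi,y\rangle$ as its mean plus a centered sum. The formula for the fourth moment of a centered sum gives
\begin{equation}\label{m3}
\E\langle\bar\psi,y\rangle^4\le24\,(y^\top\Gamma y)^2+128\,N^{-3}\int\langle\psi,y\rangle^4dP.
\end{equation}

We use (\ref{m3}) three times. First take $y=\psi(x)$ and integrate in $x$. By (\ref{m1}) and (\ref{m2}),
\begin{equation*}
N^{-3}\int\E\langle\bar\psi,\psi(x)\rangle^4dP(x)\le152\,\sigma^4.
\end{equation*}
Next let $y$ be an independent centered Gaussian vector with covariance $\Gamma$. Then $\E\langle z,y\rangle^4=3(z^\top\Gamma z)^2$ for fixed $z$, and $\E(y^\top\Gamma y)^2\le3\sigma^4$. By (\ref{m1}),
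\begin{equation*}
\E(\bar\psi^\top\Gamma\bar\psi)^2\le152\,\sigma^4.
\end{equation*}
Finally take $y=\bar\psi'$. The last two bounds give $\E\Theta^4\le152^2\sigma^4$. By the Paley--Zygmund inequality, $|\Theta|\ge\sigma/2\ge|v|^2/2$ with probability at least $p_0=9/(16\cdot152^2)$. $\square$

\subsection{Construction of the test}\label{s33}

We may assume that $V(\rho)$ is not empty, so that $\rho\le2$. Put $\tau=1$ if $d=d_1$, and $\tau=\rho^2$ if $d=d_H$. In both cases $\tau^{-1/2}\le2/\rho$. We claim that
\begin{align}
\|P-P_0\|_\tau&\ge\rho&&\text{if }d(P,P_0)=\rho,\label{n1}\\
\|P-Q\|_\tau&\le4\,d(P,Q)&&\text{if }P,Q\in U_\rho.\label{n2}
\end{align}
For $d_1$ this is clear, since $\|P-Q\|_\tau=d_1(P,Q)$. For $d_H$, let $p$, $q$, $p_0$ be the densities with respect to some dominating measure. To get (\ref{n1}), put $\chi^2=\int(p-p_0)^2/(p+p_0)\ge\rho^2$. The function $g=\chi^{-1}(p-p_0)/(p+p_0)$ belongs to $G_\tau$, and $\int g\,d(P-P_0)=\chi$. To get (\ref{n2}), note that for every $g\in G_\tau$
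\begin{equation*}
\|g\sqrt p\|_2\le\|g\sqrt{p_0}\|_2+\rho\sup|g|\le2,
\end{equation*}
and similarly for $q$. Then apply the Cauchy--Schwarz inequality to $\int g(\sqrt p+\sqrt q)(\sqrt p-\sqrt q)$.

{\sl Reduction to a finite sample space.} Let $U^\circ=\{P\in U:d(P,P_0)=\rho\}$. By (\ref{ent}) and (\ref{n2}), this set has a finite $\rho/4$-net $\{P_i\}\subset U^\circ$ for $\|\cdot\|_\tau$. By (\ref{n1}), there are simple functions $h_i\in G_\tau$ with $\int h_i\,d(P_i-P_0)\ge3\rho/4$. We record only the cell of each observation in the finite partition generated by the $h_i$, and restrict all measures to this partition. The restriction does not increase $\|\cdot\|_\tau$, and after it $\|P-P_0\|_\tau\ge\rho/2$ for all $P\in U^\circ$.

Let $W$ be the closure of the restriction of $U_\rho-U_\rho$. It is compact, symmetric and convex, because $U_\rho$ is convex. By (\ref{n2}), Proposition \ref{pr1} applies to $W$ with $(2D,8\eps,8\rho)$ in place of $(D,\eps,R)$. Let $\lambda$ and $M$ be given by it. Put
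\begin{equation*}
\phi(x)=\lambda_x^{-1/2}Me_x,\qquad r=\rho/20,
\end{equation*}
where $e_x$ is the $x$-th basis vector. By (\ref{p1}),
\begin{equation}\label{phi}
\int\phi\,d\Delta=M\Lambda^{-1/2}\Delta,\qquad\int\phi\phi^\top d\lambda=M^2,\qquad|\phi|^2\le CD/\tau .
\end{equation}

Let $P\in V(\rho)$. The segment from $P_0$ to $P$ meets $U^\circ$. Therefore, after restriction,
\begin{equation}\label{ray}
P-P_0=b\Delta\quad\text{with}\quad b\ge1,\quad\Delta\in W,\quad\|\Delta\|_\tau\ge\rho/2.
\end{equation}
We construct one test for the case $|M\Lambda^{-1/2}\Delta|>r$ and another for the opposite case. The hypothesis is rejected if either of them rejects.

{\sl The quadratic test.} Put $J=\lceil p_0^{-1}\log(2/\gamma)\rceil$ and $N=\lfloor n/(2J)\rfloor$. If $C_*$ is large, then (\ref{cond}) and $\rho\le2$ give $N\ge n/(4J)$. From disjoint parts of the sample, form $J$ independent copies $\Theta_j$ of the statistic of Lemma \ref{le2}, with $\psi=\phi-\int\phi\,dP_0$. Reject if $\max_j|\Theta_j|\ge r^2/2$.

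Under $P_0$ we have $v=0$ and $\Sigma\preceq M^2$, so that $\tr\Sigma^2\le\tr M\le CD$. The type I error probability is at most $CJD/(N^2r^4)$. By (\ref{cond}), this is at most $\gamma/4$ for large $C_*$.

Suppose $|M\Lambda^{-1/2}\Delta|>r$ in (\ref{ray}). Then $|v|>r$. By (\ref{phi}) and (\ref{cond}), we have $|\psi|^2\le CD/\rho^2\le N^2r^2$ for large $C_*$. By Lemma \ref{le2}, the type II error probability is at most $(1-p_0)^J\le\gamma/2$.

{\sl The linear tests.} Put
\begin{equation*}
W_0=\{\Delta\in W:\ \|\Delta\|_\tau\ge\rho/2,\ |M\Lambda^{-1/2}\Delta|\le r\}.
\end{equation*}
If $W_0$ is empty, no second test is needed. Otherwise choose a maximal family $\Delta_1,\ldots,\Delta_k\in W_0$ whose images under $(I-M)\Lambda^{-1/2}$ have mutual distances at least $r$. Sudakov's inequality, (\ref{p2}) and (\ref{cond}) give, for large $C_*$,
\begin{equation}\label{list}
\log k\le C\rho^{-2}\eps^2D\log^2(D+\rho/\eps)\le n\rho^2/300.
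\end{equation}
Choose $g_j\in G_\tau$ with $\int g_j\,d\Delta_j\ge\rho/2$. For every $\Delta\in W_0$ there is $j$ with
\begin{equation*}
|\Delta-\Delta_j|_\lambda\le|M\Lambda^{-1/2}(\Delta-\Delta_j)|+|(I-M)\Lambda^{-1/2}(\Delta-\Delta_j)|\le3r.
\end{equation*}
By (\ref{dom}), for this $j$,
\begin{equation}\label{sep}
\int g_j\,d\Delta\ge\rho/2-3\sqrt2\,r\ge\rho/4.
\end{equation}
Reject if
\begin{equation*}
\max_{j\le k}\Bigl(\frac1n\sum_{i=1}^ng_j(X_i)-\int g_j\,dP_0\Bigr)>\rho/8.
\end{equation*}

Under $P_0$ the centered summands have variance at most $1$ and are bounded by $4/\rho$. By Bernstein's exponential inequality and (\ref{list}), the type I error probability is at most $ke^{-n\rho^2/150}\le e^{-n\rho^2/300}\le\gamma/4$.

Suppose $\Delta\in W_0$ in (\ref{ray}), and take $j$ as in (\ref{sep}). The $j$-th statistic has mean at least $b\rho/4$. Since $\sqrt\tau\,g_j^2\in G_\tau$,
\begin{equation*}
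\int g_j^2dP\le1+b\,\tau^{-1/2}\|\Delta\|_\tau\le17\,b.
\end{equation*}
By Chebyshev's inequality, the type II error probability is at most
\begin{equation*}
\frac{17\,b}{n(b\rho/8)^2}\le\frac{1088}{n\rho^2}\le\frac\gamma2 .
\end{equation*}

The combined test has both error probabilities at most $\gamma/2$. This proves Theorem \ref{th1}.

\section{Proofs of Theorems \ref{th2}--\ref{th5}}

In this section constants may also depend on $A$.

\subsection{Proof of Theorem \ref{th2}}

Let $r_i$ be the Rademacher functions, and let $1/2\ge b_1\ge b_2\ge\ldots>0$. Denote by $U'$ the set of densities $1$ and $1\pm b_ir_i$, $i\ge1$. Its convex hull $U$ consists of the finite sums $1+\sum\theta_ir_i$ with $\sum|\theta_i|/b_i\le1$. These densities lie between $1/2$ and $3/2$. By Khinchin's inequality, both $d_1$ and $d_H$ are equivalent on $U$ to the Euclidean distance between the coefficients.

Let $\theta,\theta'$ be independent draws from a prior concentrated on $V(\rho)$. The second moment of the mixture likelihood ratio equals $\E(1+\langle\theta,\theta'\rangle)^n$. Hence
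\begin{equation}\label{chi}
\Psi_n(\rho)\ge1-\tfrac12\bigl(\E\,e^{n\langle\theta,\theta'\rangle}-1\bigr)^{1/2}.
\end{equation}

{\sl i.} Take $b_i=\frac12i^{1/2-1/a}$. The covering numbers of $U'$ in $\mathbb{L}_2$ are $O(\delta^{-v})$ with $v=2a/(2-a)$. The convex hull of a uniformly bounded class with such covering numbers has $\mathbb{L}_2$ entropy $O(\delta^{-2v/(v+2)})$ (Ball and Pajor \cite{bp}; Theorem 2.6.9 in \cite{vw}). Since $2v/(v+2)=a$, the set $U$ satisfies (\ref{pol}).

Put $k=\lceil n^{a/4}\rceil$ and divide $\{1,\ldots,k^2\}$ into $k$ blocks of size $k$. In each block choose one index, uniformly and independently. Put $\theta_i=tn^{-1/2}$ at the chosen indices and $\theta_i=0$ elsewhere. For small $t>0$,
\begin{equation*}
\sum_i|\theta_i|/b_i\le2tn^{-1/2}k^{2/a}\le2^{1+2/a}t\le1.
\end{equation*}
Moreover, $|\theta|\ge t\,n^{-1/2+a/8}$, and
\begin{equation*}
\E\,e^{n\langle\theta,\theta'\rangle}=\bigl(1+(e^{t^2}-1)/k\bigr)^k\le\exp(e^{t^2}-1).
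\end{equation*}
It remains to take $t$ small and to apply (\ref{chi}).

{\sl ii.} Take $b_i=\frac12(\log(i+2))^{-1/a}$. The number of indices with $b_i>\delta$ is at most $\exp(\delta^{-a})$. So $U'$ satisfies (\ref{pol}). If $a\ge2$, then
\begin{equation*}
\E\max_{i:\,b_i>\delta}b_i|Z_i|\le C\max_{i:\,b_i>\delta}b_i\sqrt{\log(i+2)}\le C\delta^{1-a/2}.
\end{equation*}
On $U$ the remaining coefficients have Euclidean norm at most $\delta$. By Sudakov's inequality, $U$ satisfies (\ref{pol}) as well.

Put $m=\lceil\exp(n^{a/(2+a)})\rceil$ and take the uniform prior on the densities $1+b_ir_i$, $m<i\le2m$. They belong to $U'$ and lie at distance at least $c\,n^{-1/(2+a)}$ from $P_0$. Since $nb_m^2\le\frac14\log m$, we have $\E e^{n\langle\theta,\theta'\rangle}\le1+m^{-3/4}$. Now (\ref{chi}) gives the claim for both $U'$ and $U$.

\subsection{Proof of Theorem \ref{th3}}

Take $\tau=\rho^2$. Proposition \ref{pr1}, the relations (\ref{n1})--(\ref{ray}) and the choice of the functions $g_j$ do not use the total mass of the measures. So only the statistics have to be changed. Let $\omega$ be the superposition of the observed processes.

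As linear statistics we use $n^{-1}\int g_j\,d\omega-\int g_j\,dP_0$. They have mean $\int g_j\,d(P-P_0)$ and variance $n^{-1}\int g_j^2dP$. Bernstein's exponential inequality holds for Poisson integrals as well. Hence both error bounds remain valid.

For the quadratic test, split $\omega$ at random into $2J$ independent Poisson processes with mean measure $NP$, where $N=n/(2J)$. For each such process $\omega'$, put
\begin{equation*}
\bar\psi=N^{-1}\int\phi\,d\omega'-\int\phi\,dP_0.
\end{equation*}
Its mean is $v=M\Lambda^{-1/2}(P-P_0)$, and $\Gamma=\E\bar\psi\bar\psi^\top=vv^\top+\Sigma/N$ with $\Sigma=\int\phi\phi^\top dP$. The fourth cumulant of $\langle\bar\psi,y\rangle$ equals $N^{-3}\int\langle\phi,y\rangle^4dP$. Thus (\ref{m1})--(\ref{m3}) hold with $\phi$ in place of $\psi$ under the integrals and with $\ell=\sup|\phi|^2$. Both claims of Lemma \ref{le2} follow as before. Under $P_0$ we again have $\Sigma\preceq M^2$. The rest of subsection \ref{s33} is unchanged.

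\subsection{Proof of Theorem \ref{th5}}

{\sl Finite $S$.} Fix $P_0\in U$. Take $\tau=1$, and let $W$ be the closure of $U-U$. For each $j\ge1$ apply Proposition \ref{pr1} with $\eps_j=2^{-j}$, $D_j=(8A+3)2^{aj}$ and $R=2$. Here $L\le Cj$. We get matrices $M_j$ and measures $\lambda^{(j)}$ of mass $2$, with diagonal matrices $\Lambda_j$. By (\ref{p3}), the set $F_j=\Lambda_j^{-1/2}W$ has radius at most $C2^j$.

Let $E_j$ be the span of the eigenvectors of $M_j$ with eigenvalues at least $1/2$. Then $\dim E_j\le CD_j$. By comparison of volumes, the projection of $F_j$ on $E_j$ has $\eps_j$-entropy at most $CjD_j$. The projection on $E_j^\perp$ is the image of $(I-M_j)F_j$ under an operator of norm at most $2$. By (\ref{p2}) and Sudakov's inequality, its $\eps_j$-entropy is at most $Cj^2D_j$.

Define the probability measure $\lambda=3\pi^{-2}\sum_jj^{-2}\lambda^{(j)}$. Then $|\cdot|_\lambda\le2j\,|\cdot|_{\lambda^{(j)}}$. Since also $|P_0|_{\lambda^{(1)}}\le1$, we obtain the following property.
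\begin{itemize}
\item[$(*)$] We have $|P|_\lambda\le C$ for all $P\in U$. For every $j$, a subset of $U$ with mutual $|\cdot|_\lambda$-distances greater than $Cj2^{-j}$ has at most $\exp(Cj^22^{aj})$ elements.
\end{itemize}
Given $\delta$, take the least $j$ with $Cj2^{-j}\le\delta$. Then $(*)$ gives
\begin{equation*}
H(\delta,U,\mathbb{L}_2(\lambda))\le C\delta^{-a}\log^{2+a}(2/\delta).
\end{equation*}

{\sl General $S$.} Let $U'$ be a countable $d_1$-dense subset of $U$. Let $\nu$ be a probability measure dominating $U'$, and hence $U$. Choose an increasing sequence of finite partitions generating a $\sigma$-field for which the densities $p=dP/d\nu$, $P\in U'$, are measurable. Let $p_k$ be the conditional expectation of $p$ given the $k$-th partition. Then $p_k\to p$ almost everywhere.

Apply the finite case to the restriction of $U$ to the cells of positive $\nu$-measure of the $k$-th partition. We get a probability density $h_k>0$, constant on the cells. Passing to a subsequence, we may assume that $\int(p_k-q_k)^2h_k^{-1}d\nu$ converges for all $P,Q\in U'$. By the theorem of Koml\'os \cite{ko}, every bounded sequence in $\mathbb{L}_1$ has a subsequence whose arithmetic means converge almost everywhere. So we may also assume that the arithmetic means of the $h_k$ converge almost everywhere to a function $h$, and $\int h\,d\nu\le1$.

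Put $d\lambda=(h/2+c)\,d\nu$, where the constant $c\ge1/2$ makes $\lambda$ a probability measure. Convexity of $(x,y)\mapsto x^2/y$ and Fatou's lemma give, for $P,Q\in U'$,
\begin{equation*}
\int\frac{(p-q)^2}{h/2+c}\,d\nu\le2\lim_k\int\frac{(p_k-q_k)^2}{h_k}\,d\nu,\qquad\int\frac{p^2}{h/2+c}\,d\nu\le C.
\end{equation*}
Thus $(*)$ holds for $U'$ in $\mathbb{L}_2(\lambda)$, with other constants. In particular, the closure of $U'$ in $\mathbb{L}_2(\lambda)$ is compact. It is therefore closed in $\mathbb{L}_1(\lambda)$, and so contains $U$. Hence $(*)$ holds for $U$, and the first claim follows as in the finite case.

{\sl The case $a=2$.} On $S=\{0,1,2,\ldots\}$, let $U$ be the set of probability measures with $\sum_{i\ge1}\sqrt i\,P(\{i\})\le1$. Put $m=\lceil\delta^{-2}\rceil$. The points $i>m$ carry mass at most $\delta$. The body $\{x\in\mathbb{R}^m:\sum\sqrt i\,|x_i|\le1\}$ contains the $\ell_1$ ball of radius $m^{-1/2}$, and the ratio of their volumes is $(m^m/m!)^{1/2}\le e^{m/2}$. So (\ref{pol}) holds with $a=2$.

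The set $U$ contains a measure with $P(\{i\})=i^{-1/2}$ for each $i$. Boundedness in $\mathbb{L}_2(\lambda)$ would thus imply $\lambda(\{i\})\ge c/i$ for all $i\ge1$, which is impossible for a finite measure.

\subsection{Proof of Theorem \ref{th4}}

Write $\rho=\rho_n$. We may assume $\rho\le2$. Let $P_0$ now be the dominating measure given by Theorem \ref{th5}, and let $\tau=1$. As in subsection \ref{s33}, total boundedness lets us pass to a finite partition on which $\|P-Q\|_\tau\ge\rho/2$ whenever $P,Q\in U$ and $d_1(P,Q)\ge\rho$.

Apply Proposition \ref{pr1} to the closure $W$ of the restriction of $U-U$, with $\eps=1/(\sqrt n\log n)$, $D=(8A+3)\eps^{-a}$ and $R=2$. Then $\eps L\le Cn^{-1/2}$. The ratio $n\rho^2/\sqrt D$ can be made as large as we wish by the choice of the constant in (\ref{rate}). Since $\lambda\ge P_0$, Theorem \ref{th5} and Jensen's inequality give $|P|_\lambda\le C$ for all $P\in U$.

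Let $X_i$ and $Y_i$ be the two samples. We apply the quadratic test of subsection \ref{s33} to the pairs $(X_i,Y_i)$, with $\psi(x,y)=\phi(x)-\phi(y)$. Here $|\psi|^2\le CD$ and $v=M\Lambda^{-1/2}(P-Q)$. So the bound on the type II error probability for $|v|>r$ is unchanged.

If $P=Q$, then $v=0$ and $\Sigma\preceq2\int\phi\phi^\top dP$. Put $p=dP/d\lambda$. Using $p_xp_y\le(p_x^2+p_y^2)/2$ and (\ref{phi}), we get
\begin{equation*}
\tr\Sigma^2\le4\sum_{x,y}p_x^2\lambda_x\lambda_y\langle\phi(x),\phi(y)\rangle^2\le4\sum_xp_x^2\lambda_x|\phi(x)|^2\le CD.
\end{equation*}
Hence the bound on the type I error probability is also unchanged, uniformly in $P\in U$.

For the remaining alternatives we have $P-Q\in W_0$. Choose $g_1,\ldots,g_k$ as before, so that $|g_j|\le1$, (\ref{sep}) holds, and $\log k\le CD/(n\rho^2)$. Reject if
\begin{equation*}
\max_{j\le k}\frac1n\sum_{i=1}^n\bigl(g_j(X_i)-g_j(Y_i)\bigr)>\rho/8.
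\end{equation*}
By Hoeffding's inequality, each error probability of this test is at most $k\exp(-n\rho^2/512)$. This is at most $\gamma/4$ when $n\rho^2/\sqrt D$ is large enough. Theorem \ref{th4} follows.

\end{document}
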